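# Noise Multiplicity Is a Bandwidth: A Sharp Memorization Threshold for Interpolating Kernel Denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model is trained on $n$ signals, each seen under about $k$ noises. Existing kernel theory for such data bounds the regression risk at one noise level. Those bounds improve with $k$ and require a ridge. We determine what a ridgeless kernel denoiser actually generates. The denoiser is the minimum Sobolev-norm function of position and time that fits all $nk$ noise labels exactly, and the data lie on the $d$-dimensional torus. For a noise variance linear in time, we prove a transition at $k=n^{1+2/d}$, sharp in the exponent. Below it, the reverse SDE is consistent in total variation, although the excess risk of the denoiser stays above a constant. Above it, the sampler reproduces the training signals. We find the threshold for a family of noise schedules and show that a suitable schedule and $k$ attain the minimax rate of density estimation up to logarithms. The proof uses an explicit corrector through which the sampler averages out the interpolated label noise.

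## 1 Introduction

Denoising score learning (Vincent, 2011; Ho et al., 2020) is regression on dependent data, because one clean signal gives rise to many noisy views. Zhang et al. (2025) developed a theory of kernel ridge regression for this structure. With $n$ signals and $k$ noises per signal, their variance bound mixes $1/n$ and $1/(nk)$, so it never increases with $k$. For very small ridge they give a lower bound on the variance and conclude that overfitting is not benign. They leave open the sampling error of the whole denoising process.

The sampling error is what should decide the choice of $k$, and it need not decrease with $k$. A flexible model trained on infinitely many noises learns the empirical score, and its sampler returns training signals. This raises two questions. **How many noises per signal does it take for an interpolating denoiser to memorize? What does it generate before that point?**

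Two obstacles stand in the way. First, kernel interpolants of noisy labels are inconsistent in fixed dimension, so sampling guarantees that pass through the $L^2$ score error are vacuous. Second, the training inputs become very non-uniform at small noise, which is where memorization is decided.

**Notations.** We put $D=d+1$, $N=nk$ and $\Lambda=\log^2N$, and take $N$ large. Constants $c,C>0$ depend only on $d$, the schedule exponent $a$, the constants of Assumption 3.1, and the exponents $\varepsilon,\gamma$ where these appear. We write $A\lesssim B$ for $A\le C(\log N)^CB$. A quantity is *negligible* if it is $O(N^{-C})$ for every $C$.

### 1.1 Our Main Results

We train one kernel regressor on pairs (noisy view, time), interpolate all the noise labels, and run the reverse SDE. Neighbouring signals are about $n^{-1/d}$ apart, so this is the scale at which copies can be told from new samples.

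**Theorem 1.1** (Informal statement of Theorem 4.1). *Let $d$ be even and let the noise variance be linear in time. Use no ridge and no clipping, and run the sampler down to zero noise.*

- *If $n^{1/d+\varepsilon}\le k\le n^{1+2/d-\varepsilon}$, the output is within $o(n^{-1/d})$ of a fresh sample from the data distribution.*
- *If $k\ge n^{1+2/d+\varepsilon}$, the output is within $o(n^{-1/d})$ of a training signal.*

The exponent has a simple origin. The $N$ inputs fill a space of dimension $d+1$ with spacing $h=N^{-1/(d+1)}$, so the interpolant cannot resolve times below $h$. The noise level at time $h$ is about $\sqrt h$, and it acts as a bandwidth. Adding noises shrinks this bandwidth, and memorization begins when it reaches $n^{-1/d}$.

Our contributions are the following.

- We locate the threshold for every schedule $\sigma_t\propto t^a$ with $0<a\le1/2$. In total variation it holds in every dimension $d\ge2$, with the sampler stopped below the spacing of the signals.
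- We bound the end-to-end error as a function of $n$ and $k$. A suitable choice of $a$ and $k$ is minimax optimal up to logarithms, with zero training loss and non-vanishing excess risk.
- For arbitrary signals, we show that the sampler follows the empirical distribution down to an explicit noise level, equal to $k^{-1/(d+2)}$ for the linear schedule.

## 2 Related Works

**Kernel Interpolation.** Minimum-norm interpolation with Sobolev-type kernels is inconsistent in fixed dimension (Rakhlin and Zhai, 2019; Buchholz, 2022; Li et al., 2024). Haas et al. (2023) restore consistency by adding a spike to the kernel. Our kernel is fixed and our regressor remains inconsistent. Proposition 4.4 adapts the known lower-bound argument to denoising data.

**Noise Multiplicity and Memorization.** The closest results concern high-dimensional models. George et al. (2025) compute random-feature learning curves for Gaussian data at $k=1$ and $k=\infty$, and find that additional noises intensify memorization. Urfin et al. (2026) describe a crossover from benign overfitting at $k=1$ to malign overfitting as $k$ grows. Latourelle-Vigeant et al. (2026) study generation in the lazy regime when the score risk is not small. We obtain a threshold in $k$ for the generated law over a nonparametric class. To our knowledge no such threshold was known.

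Farghly et al. (2026) show that nearly minimizing the *noise-averaged* empirical loss is incompatible with generalization unless $n$ is very large. That obstruction does not apply to fitting finitely many sampled noises. They also identify smoothness in time as an implicit regularizer in a linear model. Vastola (2025) proposes that the noise in the regression target contributes to generalization.

**Theoretical Analysis for Diffusion Models.** Standard sampling bounds use the $L^2$ score error (Chen et al., 2023), as do the minimax results of Oko et al. (2023) and Dou et al. (2024). Giapitzakis et al. (2026) show that score errors can accumulate more mildly than such bounds suggest. In our setting the usual path-space bound diverges. We combine the corrector idea of homogenization (Bensoussan et al., 1978) with a relative entropy comparison in the spirit of Yau (1991).

## 3 Theoretical Setup

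### 3.1 Structured Non-i.i.d. Data

**Data model.** The signals $x_1,\dots,x_n$ lie on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with $d\ge2$. Their empirical measure is $\mu_n$. Fix $a\in(0,1/2]$ and set
$$\sigma_t=\sqrt{\log N}\;t^a,\qquad 0\le t\le1 .$$
The case $a=1/2$ matches the small-time behaviour of DDPM. The logarithmic factor makes the terminal distribution nearly uniform.

**Training data generation.** As in Ho et al. (2020), for $j=1,\dots,N$ we independently draw a uniform index $i_j\in\{1,\dots,n\}$, a uniform time $t_j\in[0,1]$, and $\xi_j\sim\mathcal N(0,I_d)$. The $j$th view is $g_j=x_{i_j}+\sigma_{t_j}\xi_j \bmod \mathbb Z^d$. Its *input* is $z_j=(g_j,t_j)\in\Omega:=\mathbb T^d\times[0,1]$, and its label is $\xi_j$. Each signal has $k$ views on average.

### 3.2 Ridgeless Kernel Regression and the Sampler

Let $m=\lfloor D/2\rfloor+1$ and $\nu=m-D/2$. Thus $\nu=1/2$ for even $d$ and $\nu=1$ for odd $d$, and always $D/\nu\ge4$. Let $\mathcal H$ be the RKHS with norm
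$$\|u\|_{\mathcal H}^2=\int_\Omega u^2+|\nabla^mu|^2 .$$
For even $d$ this is the smoothness of the Laplace kernel. Let $\ell_j$ be the function of least norm with $\ell_j(z_l)=\mathbf 1\{j=l\}$. The ridgeless regressor, fitted coordinate by coordinate, is
$$\hat f=\sum_{j=1}^N\xi_j\ell_j .$$

For a function $F$ on $\Omega$, write $F[v]$ for its slice at the time where $\sigma_t^2=v$. The sampler starts from a uniform point $Y_{\log N}$ and runs with $v$ decreasing:
$$Y_v=Y_{\log N}-\int_v^{\log N}\hat f[u](Y_u)\,\frac{du}{\sqrt u}+W_{\log N-v}.$$
Here $W$ is a Brownian motion. Since $\hat f$ is bounded, there is a unique weak solution, and it extends continuously to $v=0$. For a stopping level $s\in[0,1]$, let $Q_s$ be the law of $Y_{s^2}$ given the training set.

### 3.3 Assumptions and Definitions

**Assumption 3.1.** The signals are i.i.d. with a density $p$ satisfying $c_0\le p\le C_0$ and $|p(x)-p(y)|\le C_0|x-y|^\beta$, for some $c_0>0$ and $\beta\in(0,1]$.

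**Definition 3.2** (Denoisers). Let $\phi_v$ be the heat kernel of variance $v$ on $\mathbb T^d$. Put $p_t=p*\phi_{\sigma_t^2}$ and $\hat p_t=\mu_n*\phi_{\sigma_t^2}$. The population denoiser is $f^*=-\sigma_t\nabla\log p_t$, and the empirical denoiser is $\eta=-\sigma_t\nabla\log\hat p_t$.

**Definition 3.3** (Scales). The input spacing, critical multiplicity and memorization radius are
$$h=N^{-1/D},\qquad k_c=n^{\frac{D}{ad}-1},\qquad r_k=k^{-\frac a{D-ad}} .$$
At $k=k_c$ we have $h^a=r_k=n^{-1/d}$. For $a=1/2$, we get $k_c=n^{1+2/d}$ and $r_k=k^{-1/(d+2)}$.

## 4 Main Results

**Theorem 4.1** (Threshold). *Let Assumption 3.1 hold, fix $\varepsilon>0$, let $n\to\infty$, and put $s_n=n^{-1/d}/\log n$.*

*(a) If $n^{1/d+\varepsilon}\le k\le k_cn^{-\varepsilon}$, then $\mathbb E\,\mathrm{TV}(Q_{s_n},p)\to0$. Moreover, $Y_0$ can be coupled with a sample $X\sim p$, independent of the training set, so that $n^{1/d}|Y_0-X|\to0$ in probability.*

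*(b) If $k\ge k_cn^{\varepsilon}$, then $\mathbb E\,\mathrm{TV}(Q_{s_n},p)\to1$. Moreover, for even $d$, $Y_0$ can be coupled with a uniformly chosen signal $x_I$ so that $n^{1/d}|Y_0-x_I|\to0$ in probability.*

The two descriptions of $Y_0$ exclude each other, because a fresh sample lies within $un^{-1/d}$ of a signal with probability at most $Cu^d$. The next two theorems quantify the two sides.

**Theorem 4.2** (Generalization). *Under Assumption 3.1, for all $k\ge1$ and $s\in(0,1]$,*
$$\mathbb E\,\mathrm{TV}(Q_s,p)\lesssim\underbrace{h^{a\beta}}_{\text{Bias}}+\underbrace{(k/k_c)^{\frac{\min(1,ad)}{2D}}}_{\text{Variance}}+\underbrace{s^\beta+\sqrt{h/s}}_{\text{Stopping}} .$$

At fixed $n$, the bias term decreases with $k$ and the variance term increases. For $a\le1/d$ the variance term equals $(nh^{ad})^{-1/2}$, as for a kernel density estimator with bandwidth $h^a$.

**Theorem 4.3** (Memorization). *Let the signals be arbitrary fixed points. Fix $\gamma>0$ and suppose $r:=r_kN^\gamma\le1$.*

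*(a) For every $s\in[r,1]$, we have $\mathbb E\,\mathrm{TV}(Q_s,\mu_n*\phi_{s^2})\lesssim N^{-\gamma/16}$.*

*(b) Let $d$ be even, and let $\iota$ be the fraction of signals that have another signal within distance $4r$. Then $Y_0$ can be coupled with a uniformly chosen $x_I$ so that $\mathbb P(|Y_0-x_I|>3r)\le\iota+o(1)$ as $N\to\infty$, uniformly over the signals.*

The success of the sampler below the threshold does not come from accurate regression.

**Proposition 4.4.** *Let Assumption 3.1 hold, let $k\le k_cn^{-\varepsilon}$, and let $n$ be large. For every $\tau\in[2h,1/2]$,*
$$\mathbb E\,\frac1\tau\int_\tau^{2\tau}\!\!\int|\hat f-f^*|^2\,p_t\,dx\,dt\ge c .$$

The usual Girsanov bound integrates this risk against $dt/t$. For $s\le h^a$ its expectation is therefore at least $c\log N$.

### 4.1 Implication for the Choice of Noise Multiplicity

**Corollary 4.5.** *Let Assumption 3.1 hold, let $a\le1/(d+3)$, and take*
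$$k=\Big\lceil n^{\frac{D}{a(2\beta+d)}-1}\Big\rceil,\qquad s=\sqrt h .$$
*Then $s=o(n^{-1/d})$ and $\mathbb E\,\mathrm{TV}(Q_s,p)\lesssim n^{-\beta/(2\beta+d)}$.*

Up to logarithms, this is the minimax rate for $\beta$-Hölder densities (Yang and Barron, 1999). The stopping level does not account for it. Since $s=o(n^{-1/d})$, the empirical denoiser stopped at the same level has total variation error tending to one. The regularization comes from using finitely many noises.

## 5 Proof Details

**Proof roadmap for Theorem 4.1.** We write $\hat f$ as a reference denoiser, plus interpolated label noise, plus a remainder. The reference is $f^*$ below the threshold and $\eta$ above it. In both cases the remainder is small in $L^2$. The noise term has size of order one, but it is a sum of independent, centred, localized pieces. Lemma 5.1 shows that the sampler averages such a term away. Two displacement estimates then handle the last stretch down to zero noise.

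### 5.1 Key Proof Techniques

**Lemma 5.1.** *Let $\mu$ be a probability measure, and put $\rho[v]=\mu*\phi_v$ and $\bar f[v]=-\sqrt v\,\nabla\log\rho[v]$. Let $s>0$, and suppose that $\hat f=\bar f+\mathcal E+R$ for $s^2\le v\le\log N$, with $\mathcal E$ bounded and measurable. Set $\mathcal E[v]=0$ for $v>\log N$. With $\alpha=1+\Lambda^{-3}$, define*
$$\psi[v]=\int_v^{\alpha v}\operatorname{div}\big(\phi_{u-v}*(\rho\mathcal E)[u]\big)\frac{du}{\sqrt u},\qquad F[v]=\sqrt\alpha\;\phi_{(\alpha-1)v}*(\rho\mathcal E)[\alpha v].$$
*If $|\psi|\le\omega(\rho+\delta)$ for some $\omega\le1/2$ and $\delta\in(0,1]$, then*
$$\mathrm{TV}(Q_s,\rho[s^2])^2\le C\left\{N^{-2}+\omega^2+\delta+\int_{s^2}^{\log N}\!\!\!\int\Big(\rho|R|^2+(\omega^2\rho+\delta)|\hat f|^2+\frac{|F|^2}{\rho+\delta}\Big)dx\,\frac{dv}v\right\}.$$

*Proof.* **Step 1: Build a comparison process with known marginals.** The density $\pi$ of a sampler with denoiser $f$ solves
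$$-\partial_v\pi=\tfrac12\Delta\pi+v^{-1/2}\operatorname{div}(\pi f).\tag{5.1}$$
The pair $(\rho,\bar f)$ satisfies (5.1). Differentiating the definition of $\psi$ gives, in the weak sense,
$$-\partial_v\psi=\tfrac12\Delta\psi+v^{-1/2}\operatorname{div}(\rho\mathcal E-F).$$
Hence (5.1) is also satisfied by
$$\tilde\rho=\rho+\delta+\psi,\qquad\tilde f=\frac{\rho(\bar f+\mathcal E)-F}{\tilde\rho}.$$
We have $\tilde\rho\ge(\rho+\delta)/2$, so $\tilde f$ is bounded. For bounded drift, $L^1$ solutions of (5.1) are unique, by Duhamel's formula and Gronwall's inequality. So the sampler with denoiser $\tilde f$, started from $\tilde\rho[\log N]/(1+\delta)$, has marginals $\tilde\rho/(1+\delta)$.

**Step 2: Compare it with the actual sampler.** We have
$$\tilde\rho\,(\hat f-\tilde f)=(\delta+\psi)\hat f+\rho R+F .$$
Start both processes from the initial law of Step 1. By Girsanov's theorem, the relative entropy of the comparison process with respect to the actual one is at most $\frac12\iint\tilde\rho|\hat f-\tilde f|^2\,dx\,dv/v$. This is at most a constant times the stated integral.

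Since $\psi[\log N]=0$, the common initial law is within $C/N$ of uniform. The final law of the comparison process is within $C(\omega+\delta)$ of $\rho[s^2]$. Pinsker's inequality completes the proof. ∎

**Comparison to the usual Girsanov bound.** The usual bound charges $|\mathcal E|^2$ in full. Lemma 5.1 charges only the averages $\psi$ and $F$. For label noise of correlation length $h$ at noise level $\sigma$, both are of relative size at most about $h/\sigma$. No estimate on the density of the actual sampler is needed.

## 6 Conclusion and Limitations

For an interpolating kernel denoiser, the number of noises per signal is a smoothing parameter. A suitable value gives a near-optimal generator from an inconsistent score, and too large a value gives memorization.

The results concern the torus, a Sobolev norm that treats position and time alike, and signals sampled with replacement. They use the noise of the continuous-time sampler and say nothing about the probability flow ODE. The minimax rate is proved for $\beta\le1$ and for schedules that sample small noise less often than DDPM does. The window $k=k_cn^{o(1)}$ remains open, as does memorization at exactly zero noise for odd $d$.

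# Appendix

Appendix A proves the main results. It uses the concentration lemmas of Appendix B and the auxiliary lemmas of Appendix C. Appendix C does not depend on the other two.

## A Detailed Proofs

### A.1 Signal–Noise Decomposition

Given the signals, the pairs $(z_j,\xi_j)$ are i.i.d. The input density is $\hat p(z)=\hat p_t(x)$ for $z=(x,t)$, and the regression function is $\eta$. So, given signals and inputs, the vectors
$$\zeta_j=\xi_j-\eta(z_j)$$
are independent and centred. We use the following notation.

- $B(z,b)$ is a closed ball in $\Omega$, and $\bar N(A)=N\int_A\hat p$.
- $q_j=\min\{1,\min_{l\ne j}|z_j-z_l|\}$.
- A point $z=(x,t)$ is *admissible* if $t\ge N^{-3}$ and $\hat p(z)\ge N^{-3}$.
- The inputs are *$b$-dense around $z$* if every ball of radius $b$ centred in $B(z,2\Lambda b)$ contains an input.
- $\mathcal G$ is the event of Lemma B.1, which has probability $1-O(1/N)$.

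### A.2 Few Noises Induce Generalization

*Proof of Theorem 4.2.* Put $\tau_n=n^{-1/(ad)}$, so that $k/k_c=(\tau_n/h)^D$. Define $t_n$ by $n\sigma_{t_n}^d=\Lambda$, and put $H=\Lambda^2h$. The numbers $t_n$ and $\tau_n$ agree up to logarithmic factors. The claim is trivial unless $\max(t_n,\tau_n)\le h$ and $s\ge H$, so assume this.

**Step 1: The signals.** Bernstein's inequality and a net of polynomial size show that, with probability $1-O(1/N)$,
$$|\hat p_t-p_t|+\sigma_t|\nabla\hat p_t-\nabla p_t|\le C\sqrt{\frac{\log N}{n\min(\sigma_t,1)^d}}\quad\text{for all }x\text{ and }t\ge t_n .$$
Here the summands, and their variances, are bounded by $C\min(\sigma_t,1)^{-d}$. The right side is $o(1)$. On this event, for $t\ge t_n$,
$$c\le\hat p_t\le C,\qquad|\eta-f^*|=o(1),\qquad|\eta-f^*|^2\lesssim(\tau_n/t)^{ad}.\tag{A.1}$$
Let $\mathcal G'$ be the intersection of this event with $\mathcal G$.

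Since $f^*=-\mathbb E[\xi\,p(x+\sigma_t\xi)]/\mathbb E[p(x+\sigma_t\xi)]$, the function $f^*$ is bounded, and $|f^*(z)-f^*(z')|\lesssim|z-z'|^{a\beta}$.

**Step 2: A local bound.** On $\mathcal G'$, every ball of radius $\Lambda h$ has $\bar N\ge c\Lambda^D$ and so contains an input. Put $w_j=\max(1,h/q_j)^\nu$. For coefficients with $|y_j|\le N$,
$$\Big|\sum_jy_j\ell_j(z)\Big|^2\lesssim\sum_{|z_j-z|\le H}|y_j|^2w_j^2+N^{-1}.\tag{A.2}$$
Indeed, Lemma C.1(c) with $b=\Lambda h$ makes the terms with $|z_j-z|>H$ negligible. Parts (a) and (b) with $b=H$ bound the others. Part (d) gives $|1-\sum_j\ell_j|^2\lesssim h\le h^{2a\beta}$.

**Step 3: Close pairs.** Fix $l\ne j$ and condition only on the times. If the two views come from different signals, $g_l-g_j$ has density at most $C_0$. They share a signal with probability $1/n$, and then the density is at most $C\min(\sigma_{t_j},1)^{-d}$. A union bound over $l$ gives, for $u\le1$,
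$$\mathbb P(q_j\le uh\mid t_j)\le Cu^D\Big(1+\frac1{n\min(\sigma_{t_j},1)^d}\Big).$$
Put $w_\star=\sqrt{s/h}$ and recall that $D/\nu\ge4$. Integrating the tail yields
$$\mathbb E[w_j^2\mid t_j]\le C\big(1+(\tau_n/t_j)^{ad}\big)^{2\nu/D},\qquad\mathbb E\big[w_j^2\mathbf 1\{w_j>w_\star,\ t_j\ge t_n\}\mid t_j\big]\le Cw_\star^{-2}.\tag{A.3}$$

**Step 4: The decomposition.** Let $J=\{j:t_j\ge t_n,\ w_j\le w_\star\}$ and
$$e_j(z)=\ell_j(z)\,\mathbf 1\{j\in J,\ |z-z_j|\le H\}.$$
By (A.1) and (G2), each ball of radius $H$ contains $\lesssim1$ inputs with index in $J$. By (A.2), $|\ell_j|\lesssim w_j$. So Lemma B.2 applies with $\rho=p_t$, $M\lesssim w_\star$ and $\kappa=H/s$. In particular $M^2\kappa^2\lesssim h/s$.

Up to a negligible term, the remainder is
$$R(z)=\sum_jy_j\ell_j(z)+f^*(z)\Big(\sum_j\ell_j(z)-1\Big),$$
where $y_j=\eta(z_j)-f^*(z)$ for $j\in J$, and $y_j=\xi_j-f^*(z)$ otherwise. For $|z_j-z|\le H$, Step 1 and (G3) give
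$$|y_j|^2\lesssim h^{2a\beta}+\min\{1,(\tau_n/t_j)^{ad}\}+\mathbf 1\{w_j>w_\star,\ t_j\ge t_n\}.$$
The integral of $\mathbf 1\{|z-z_j|\le H\}$ against $dx\,dt/t$ over $\{\sigma_t\ge s\}$ is $\lesssim h^D/(t_j+h)$. Using (A.2), (A.3) and $Nh^D=1$, we obtain
$$\mathbb E\,\mathbf 1_{\mathcal G'}\iint|R|^2\,dx\frac{dt}t\lesssim h^{2a\beta}+\frac hs+\frac1h\int_0^{\tau_n}\Big(\frac{\tau_n}t\Big)^{2\nu ad/D}dt+\int_{\tau_n}^1\Big(\frac{\tau_n}t\Big)^{ad}\frac{dt}{t+h}.$$
Since $2\nu ad/D\le d/D<1$, the last two terms are $\lesssim(\tau_n/h)^{\min(1,ad)}$. The same computation with $y_j=\xi_j$ gives $\mathbb E\,\mathbf 1_{\mathcal G'}\iint|\hat f|^2\,dx\,dt/t\lesssim1$.

Lemma B.2 now yields
$$\mathbb E\,\mathrm{TV}(Q_s,p*\phi_{s^2})^2\lesssim h^{2a\beta}+(\tau_n/h)^{\min(1,ad)}+h/s .$$
Finally, $\mathrm{TV}(p*\phi_{s^2},p)\le Cs^\beta$. ∎

### A.3 The Excess Risk Does Not Vanish

*Proof of Proposition 4.4.* For large $n$ we have $t_n\le h$, so Step 1 above applies. Let $A=\mathbb T^d\times[\tau,2\tau]$. Given signals and inputs, the expectation of $\int_A|\hat f-f^*|^2$ is at least $\sum_j\mathbb E|\zeta_j|^2\int_A\ell_j^2$.

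Suppose $z_j\in A$ and $q_j\ge c'h$. Apply (C.1) on a cube in $A$ that contains $z_j$ and has side a small multiple of $h$. Since $\ell_j(z_j)=1$ and $\|\ell_j\|_{\mathcal H}\le Cq_j^{-\nu}$, we get $\int_A\ell_j^2\ge ch^D$. Given the $j$th view and signals satisfying (A.1), the event $q_j\ge c'h$ has probability at least $1/2$ if $c'$ is small.

After averaging over the signals, the density of $\xi_j$ given $z_j$ is at least $c_0/C_0$ times the standard Gaussian density. Hence $\mathbb E[|\xi_j-f^*(z_j)|^2\mid t_j]\ge c$. Restricting to the event of Step 1 and replacing $f^*$ by $\eta$ changes this by $o(1)$. Summing over $j$ gives the lower bound $cN\tau h^D=c\tau$. The claim follows because $p_t\ge c_0$. ∎

### A.4 Many Noises Induce Memorization

In this subsection $t_*$, $h(z)$, $w_j$, $K$ and $S$ are as in Lemma B.3.

*Proof of Theorem 4.3(a).* If $\sigma_t\ge s$, then $t\ge t_*N^\gamma$. By Lemma B.3, $|\hat f|\lesssim1+S$ at such times on $\mathcal G$. Put $\theta=N^{-\gamma/4}$ and $w_\star=\theta^{-1/2}$, and define the bulk
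$$\mathcal B=\{z:\sigma_t\ge s,\ h(z)\le\theta t\}.$$
Points of $\mathcal B$ have $N\hat p\ge1$ and $t\ge1/N$, so they are admissible.

**Step 1: Outside the bulk.** There $\hat p\le N^{-1}(\theta t)^{-D}$. All but a negligible part of the mass of $\hat p_t$ lies within $\sqrt\Lambda\,\sigma_t$ of a signal, on a set of volume $\lesssim nt^{ad}$. Since $D-ad\ge D/2$, the mass of $\hat p_t$ outside $\mathcal B$ is, up to a negligible term,
$$\lesssim\theta^{-D}(t_*/t)^{D-ad}\le\theta^D .$$
We take $\mathcal E=0$ there, so $R=\hat f-\eta$. We have $\mathbb E\,\mathbf 1_{\mathcal G}S^2\lesssim1$ and $|\eta(z)|^2\le\mathbb E[|\xi|^2\mid z]$, and $\xi$ has Gaussian tails. So this region contributes $\lesssim\theta^D$ to $\mathbb E\,\mathbf 1_{\mathcal G}\int|R|^2\hat p_t\,dx$.

**Step 2: Inside the bulk.** For $z\in\mathcal B$, let $J(z)=\{j:|z_j-z|\le\Lambda^2h(z)\}$. By Lemmas B.3(a) and C.1(c), $\ell_j(z)$ is negligible for $j\notin J(z)$. By Lemma C.2, each $j\in J(z)$ satisfies
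$$h(z_j)\ge h(z)/2,\qquad|\eta(z_j)-\eta(z)|\lesssim\theta .$$
In particular $j$ is counted in $S(z)$. Lemma C.2 and (G2) also give $|J(z)|\lesssim1$. Put
$$e_j(z)=\ell_j(z)\,\mathbf 1\{z\in\mathcal B,\ j\in J(z),\ w_j\le w_\star\}.$$
Since $t\le\sigma_t$, Lemma B.2 applies with $\rho=\hat p$, $M\lesssim w_\star$ and $\kappa=\Lambda^2\theta$. Up to a negligible term,
$$R(z)=\sum_{j\in J(z)}\big(\eta(z_j)-\eta(z)\big)\ell_j(z)+\eta(z)\Big(\sum_j\ell_j(z)-1\Big)+\sum_{j\in J(z),\,w_j>w_\star}\zeta_j\ell_j(z).$$
By Lemma C.1(d), $|R|\lesssim\theta S+\theta^{1/2}+S\,\mathbf 1\{S>w_\star\}$. The third moment bound on $S$ gives $\mathbb E\,\mathbf 1_{\mathcal G}|R|^2\lesssim\theta+1/w_\star\lesssim\theta^{1/2}$.

Lemma B.2 now bounds the expected squared total variation by $\theta^{1/2}=N^{-\gamma/8}$, up to logarithms. ∎

*Proof of Theorem 4.3(b).* Put $s=r_kN^{\gamma/2}$ and define $t_s$ by $\sigma_{t_s}=s$. Apply part (a) with $\gamma/2$. We can then couple $Y_{s^2}$ with $x_I+s\xi$, where $(I,\xi)$ is independent of the training views, so that the two agree with probability $1-o(1)$. In particular $|Y_{s^2}-x_I|<r$ with probability $1-o(1)$.

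Suppose that $x_i$ has no other signal within $4r$, and let $A_i=\{x:r\le|x-x_i|\le3r\}$. Every point of $A_i$ is at distance at least $r$ from all signals.

Take $x\in A_i$ and $t\le t_s$, and suppose $\ell_j(x,t)$ is not negligible. Lemma B.3(b) gives $|x-g_j|\le K\max(t_j,t_*)$. With Lemma C.2(a), this implies $r\lesssim\sigma_{\max(t_j,t_*)}$. As $r/s=N^{\gamma/2}$, it follows that $t_j\ge2t_s\ge t_*$. Therefore
$$|(x,0)-z_j|\le2|(x,t)-z_j|\le2Kh(z_j).$$
On $\mathcal G$ we conclude that
$$G(x):=\sup_{t\le t_s}|\hat f(x,t)|\lesssim1+S(x,0)\qquad(x\in A_i).$$

For even $d$, the exponent $P=2d+1$ is below $D/\nu=2d+2$. So Lemma B.3(c) gives $\mathbb E\,\mathbf 1_{\mathcal G}\int_{A_i}G^P\lesssim r^d$. By Markov's inequality, outside an event of probability $\iota+o(1)$, the hypothesis of Lemma C.3 holds for $A=A_I$ with $M\lesssim1$.

Consider the first time after $v=s^2$ at which $|Y-x_I|=2r$, if there is one. From then until $Y$ leaves $A_I$ or $v$ reaches zero, Lemma C.3 bounds the expected displacement due to the drift by $o(r)$. The Brownian displacement is $O_{\mathbb P}(s)=o_{\mathbb P}(r)$. Leaving $A_I$ requires a displacement of at least $r$, so it has probability $o(1)$. ∎

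### A.5 The Threshold and the Optimal Multiplicity

*Proof of Theorem 4.1(a).* Here $\log N\le C\log n$ and $h\le n^{-1/d-\varepsilon/D}$. The first claim follows from Theorem 4.2.

For the second, choose $\gamma>0$ so small that $r:=hN^\gamma\le\min(n^{-1/d-\gamma},h^a)$, and put $s=hN^{\gamma/(2D)}$. By Theorem 4.2, $Y_{s^2}$ can be coupled with $X\sim p$, independent of the training set, so that they agree with probability $1-o(1)$. We claim that, with probability $1-o(1)$,
$$\sup\{|\hat f(x,t)|:|x-X|\le r,\ t\le h\}\lesssim(r/h)^{d/D}.\tag{A.4}$$

By the Hardy–Littlewood maximal inequality, with probability $1-O(1/\Lambda)$ every ball of radius $b$ around $X$ has $\mu_n$-mass at most $\Lambda b^d$. Then no signal is closer to $X$ than $(n\Lambda)^{-1/d}\ge6r$. So around each $x$ with $|x-X|\le3r$, every ball of radius $b$ has mass at most $\Lambda(2b)^d$. It follows that $\hat p_t(x)\le C\Lambda$ for these $x$ and all $t$.

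By (G2), the sum in (A.2) then has $\lesssim1$ terms at each point in (A.4). The expected number of inputs with $|g_j-X|\le2r$, $t_j\le2H$ and $q_j\le uh$ is $\lesssim(r/h)^du^D$. So with probability $1-o(1)$, all relevant inputs have $\max(1,h/q_j)\lesssim(r/h)^{d/D}$. As $\nu\le1$, (A.2) proves (A.4).

Since $s\le h^a$, the rest of the sampling takes place at times $t\le h$. While $Y$ stays within $r$ of $X$, the drift moves it by $\lesssim s(r/h)^{d/D}=rN^{-\gamma/(2D)}$. The Brownian motion moves it by $O_{\mathbb P}(s)$. Hence $|Y_0-X|\le r=o(n^{-1/d})$ with probability $1-o(1)$. ∎

*Proof of Theorem 4.1(b).* We have $r_k=n^{-1/d}(k/k_c)^{-a/(D-ad)}$ and $N\le(k/k_c)^C$. So $r=r_kN^\gamma\le n^{-1/d-c}$ for a small fixed $\gamma$.

Theorem 4.3(a) gives $\mathbb E\,\mathrm{TV}(Q_{s_n},\mu_n*\phi_{s_n^2})\to0$. The points within $s_n\sqrt{\log n}$ of a signal have mass $1-o(1)$ under $\mu_n*\phi_{s_n^2}$ and mass $o(1)$ under $p$. This proves the first claim. The second follows from Theorem 4.3(b), since $\mathbb E\,\iota\le Cnr^d\to0$. ∎

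*Proof of Corollary 4.5.* The choice of $k$ makes $h^a$ of order $n^{-1/(2\beta+d)}$. As $ad\le1$, the bias and variance terms of Theorem 4.2 are both of order $n^{-\beta/(2\beta+d)}$. As $a\le1/5$, the stopping terms $h^{\beta/2}$ and $h^{1/4}$ are at most $h^{a\beta}$. Finally, $s$ is of order $n^{-1/(2a(2\beta+d))}$, and $2a(2\beta+d)<2\le d$. ∎

## B Concentration Lemmas

**Lemma B.1.** *For any signals, the following event $\mathcal G$ has probability $1-O(1/N)$.*

- *(G1) Every input is admissible, and every $q_j\ge N^{-3}$.*
- *(G2) Every set $A=B(z,b)\cap\{t\ge\tau\}$ contains at most $2\bar N(A)+\Lambda$ inputs. It contains at least one if $\bar N(A)\ge\Lambda$.*
- *(G3) Every $|\xi_j|\le\log N$.*

*On $\mathcal G$ we have $|\zeta_j|\le\Lambda$, $\|\ell_j\|_{\mathcal H}\le N^C$ and $\sup|\hat f|\le N^C$.*

*Proof.* An input is inadmissible with probability at most $2N^{-3}$. Two given times are within $N^{-3}$ of each other with probability at most $2N^{-3}$. Union bounds give (G1) and (G3).

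The sets in (G2) form a VC class. The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005) imply that, with probability $1-O(1/N)$, every count lies between $\frac12\bar N(A)-C\log N$ and $2\bar N(A)+C\log N$. The last statement follows from Lemmas C.1(a) and C.2(a). ∎

**Lemma B.2** (Averaging of label noise). *Let $(\rho,\bar f)$ be $(p_t,f^*)$ or $(\hat p_t,\eta)$. Let $s,\kappa\in[1/N,1]$ and $1\le M\le N$. Let $e_1,\dots,e_N$ be scalar functions on $\{\sigma_t\ge s\}$, determined by the signals and inputs. Suppose that with probability $1-O(1/N)$:*

1. *$\sum_j|e_j|\le M$ everywhere;*
2. *whenever $e_j(x,t)\ne0$, we have $|x-g_j|\le\kappa\sigma_t$ and, in the case $\rho=\hat p$, the point $(x,t)$ is admissible.*

*Put $\mathcal E=\sum_j\zeta_je_j$ and $R=\hat f-\bar f-\mathcal E$. For any event $\mathcal G'\subset\mathcal G$ of probability $1-O(1/N)$,*
$$\mathbb E\,\mathrm{TV}(Q_s,\rho[s^2])^2\lesssim\frac1N+M^2\kappa^2+\mathbb E\,\mathbf 1_{\mathcal G'}\iint_{\sigma_t\ge s}\big(|R|^2+M^2\kappa^2|\hat f|^2\big)\rho\,dx\,\frac{dt}t .$$

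*Proof.* We apply Lemma 5.1 with $\delta=N^{-C}$, chosen so that $\delta(1+\sup|\hat f|^2)\le1/N$ on $\mathcal G$. Condition on signals and inputs satisfying (G1) and the two hypotheses. By Lemma C.2(a), the $\zeta_j$ then have sub-Gaussian norm $\lesssim1$.

Fix $(x,v)$, and write $\sigma=\sqrt v$ and $\rho_0=\rho[v](x)$. Both $\psi[v](x)$ and $F[v](x)$ are linear in the $\zeta_j$. The heat kernels involved have variance at most $v/\Lambda^3$. So points $x'$ with $|x'-x|>\sigma/\Lambda$ contribute negligibly to the coefficients. At the remaining points $(x',u)$ where some $e_j\ne0$, we have $\rho[u](x')\le C\rho_0$. This follows from Assumption 3.1 if $\rho=p_t$, and from Lemma C.2(b) if $\rho=\hat p$.

Up to a negligible term, the coefficient of $\zeta_j$ in $\psi$ therefore has norm at most $C\rho_0I_j/\sigma$, where
$$I_j=\int_v^{\alpha v}\!\!\int|\nabla\phi_{u-v}(x-x')|\,|e_j[u](x')|\,dx'\,du .$$
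The integrand vanishes unless $|x'-g_j|\le b:=2\kappa\sigma$. Also $\int_0^\infty|\nabla\phi_u(y)|\,du\le C|y|^{1-d}$. So for every $x'$ with $|x'-g_j|\le b$,
$$I_j\le CMb^d(b+|x-x'|)^{1-d}.$$
Insert this bound for one factor of $I_j^2$, and use hypothesis 1 to sum the other. As $d\ge2$,
$$\sum_jI_j^2\le CM^2b^d\int_{\mathbb T^d}|y|^{1-d}(b+|y|)^{1-d}\,dy\lesssim M^2b^2 .$$
Hoeffding's inequality gives $|\psi[v](x)|\lesssim M\kappa(\rho_0+\delta)$, except with negligible probability.

On (G3), the functions $\psi$ and $\rho$ are Hölder continuous in $(x,v)$ with a fixed exponent and constant $N^C$. For $\psi$ this holds because it integrates a function bounded by $N^C$ against the gradient of the heat kernel. A net of polynomial size therefore extends the bound to all $(x,v)$. So we may take $\omega\lesssim M\kappa$. If this $\omega$ exceeds $1/2$, the claim is trivial.

Up to negligible terms, the coefficients of $F$ have absolute sum at most $CM\rho_0$, and each is $\lesssim M\rho_0\kappa^d$. Hence $\mathbb E|F|^2\lesssim M^2\kappa^2(\rho_0+\delta)^2$. Insert these estimates in Lemma 5.1, use $dv/v=2a\,dt/t$, and bound the total variation by one on the exceptional events. ∎

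**Lemma B.3** (Non-uniform inputs). *Fix arbitrary signals. Put*
$$t_*=k^{-1/(D-ad)},\qquad h(z)=\min\{t,(N\hat p(z))^{-1/D}\},\qquad w_j=\max\{1,h(z_j)/q_j\}^\nu .$$
*There is a number $K$ with $\Lambda^2\le K\lesssim1$ for which the following hold.*

*(a) On $\mathcal G$, if $z$ is admissible and $h(z)\le t/\Lambda^4$, the inputs are $\Lambda h(z)$-dense around $z$.*

*(b) On $\mathcal G$, if $t_j\ge t_*$, then $|\ell_j|\lesssim w_j$, and $\ell_j$ is negligible outside $B(z_j,Kh(z_j))$. If $t_j<t_*$, then $\ell_j$ is negligible outside $B(z_j,Kt_*)$.*

*(c) Let $S(z)=\sum_jw_j\mathbf 1\{z_j\text{ admissible},\ |z-z_j|\le2Kh(z_j)\}$. For each fixed $P\in[1,D/\nu)$, we have $\mathbb E\,\mathbf 1_{\mathcal G}S(z)^P\lesssim1$, uniformly in $z\in\Omega$.*

*Proof.* (a) The balls in question lie in $B(z,t/\Lambda)$, where $\hat p\ge\hat p(z)/2$ by Lemma C.2. Each has $\bar N\ge c\Lambda^D$, so (G2) applies.

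(b) We first show that around every admissible $z=(x,t)$, the inputs are $b$-dense for some $b\lesssim t+t_*$ with $1/N\le b\le2/\log N$. Try $b=\Lambda^{C_1}(t+t_*)$, with $C_1$ large.

Suppose this $b$ exceeds $\Lambda^{-3}$. Then use $b=2/\log N$ instead. This works because $\sigma_{t'}\ge1$, and hence $\hat p_{t'}\ge c$, for all $t'\ge1/\log N$.

Otherwise, each ball of radius $b$ centred in $B(z,2\Lambda b)$ has volume at least $cb^D$ at times $t'\in[b/2,4\Lambda b]$. By Lemma C.2(a), each such point is within spatial distance
$$\sqrt\Lambda\,\sigma_t+3\Lambda b\le2\sigma_{b/2}\le2\sigma_{t'}$$
of a signal. So $N\hat p\ge ck\sigma_{4\Lambda b}^{-d}$ there. The ball thus has
$$\bar N\ge c\,(b/t_*)^{D-ad}\,\Lambda^{-d}\ge\Lambda$$
for $C_1$ large, and it contains an input.

Combine this with (a). Around $z_j$, the inputs are dense at a scale $\lesssim h(z_j)$ if $t_j\ge t_*$, and at a scale $\lesssim t_*$ otherwise. All these scales are at least $N^{-C}$. Parts (a) and (b) of Lemma C.1 give the claim.

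(c) Let $z_j$ be admissible. For $u\le1/\Lambda$, Lemma C.2(b) gives $\mathbb P(q_j\le uh(z_j)\mid z_j)\le Cu^D$. So $\mathbb E[w_j^P\mid z_j]\lesssim1$.

An admissible $z'$ with $|z-z'|\le2Kh(z')$ satisfies
$$N\hat p(z')\le\min\{N^C,(2K/|z-z'|)^D\}.$$
Integrating over $z'$ shows that the number of terms in $S(z)$ has mean $\lesssim1$. This number is binomial, so it is $\lesssim1$ except with negligible probability. In that case Hölder's inequality bounds $S^P$ by a polylogarithmic multiple of the sum of $w_j^P$ over those terms, and this sum has expectation $\lesssim1$. On the exceptional event, use $S\le N^C$ on $\mathcal G$. ∎

## C Auxiliary Lemmas

### C.1 Localization of Interpolants

On a cube $U$ of side $b_1\le1$, the scaled Sobolev inequality reads
$$\sup_U|u|\le Cb_1^{-D/2}\|u\|_{L^2(U)}+Cb_1^\nu\|\nabla^mu\|_{L^2(U)}.\tag{C.1}$$
We also use the scattered zeros inequality (Narcowich et al., 2005). There is $\delta_0=\delta_0(d)>0$ such that, if $u$ has a zero in every subcube of $U$ of side $\delta_0b_1$, then
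$$\sup_U|u|\le Cb_1^\nu\|\nabla^mu\|_{L^2(U)},\qquad\|\nabla^lu\|_{L^2(U)}\le Cb_1^{m-l}\|\nabla^mu\|_{L^2(U)}\quad(0\le l\le m).\tag{C.2}$$
The next lemma is a local form of Matveev's decay argument for splines, as developed by Hangelbroek et al. (2010).

**Lemma C.1.** *Let $u=\sum_jy_j\ell_j$.*

*(a) $\|u\|_{\mathcal H}^2\le C\sum_jy_j^2q_j^{-2\nu}$.*

*Now suppose the inputs are $b$-dense around $z$, with $b$ below a small constant.*

*(b) If $y_j=0$ for all $z_j\notin B(z,b)$, then $|u|\le Cb^\nu\|u\|_{\mathcal H}$ on $B(z,\Lambda b)$, and $|u|\le Cb^{-D/2}e^{-c\Lambda}\|u\|_{\mathcal H}$ elsewhere.*

*(c) If $y_j=0$ for all $z_j\in B(z,\Lambda b)$, then $|u(z)|\le Ce^{-c\Lambda}\|u\|_{\mathcal H}$.*

*(d) $|1-\sum_j\ell_j(z)|\le Cb^\nu$.*

*Proof.* The function $u$ is the interpolant of least norm for the values $y_j$. It is orthogonal to every function that vanishes at all inputs. For (a), compare $u$ with a sum of disjoint smooth bumps of heights $y_j$ and radii $q_j/3$.

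For the other parts, tile $\Omega$ by cubes of side $b_1\in[C'b,2C'b]$, with $C'$ large. In each tile contained in $B(z,2\Lambda b)$, every subcube of side $\delta_0b_1$ contains an input outside $B(z,b)$. So (C.2) gives the first bound in (b). It also gives (d), because $1-\sum_j\ell_j$ vanishes at all inputs and has norm at most $\|1\|_{\mathcal H}=1$.

Let $U_i$ be the union of the tiles at most $i$ steps from a tile containing $z$, where diagonal steps are allowed. For $1\le i\le c\Lambda$ we have $B(z,b)\subset U_i\subset U_{i+1}\subset B(z,\Lambda b)$. Write $\mathsf e(A)=\int_Au^2+|\nabla^mu|^2$. Take a smooth $\chi$ equal to $0$ on $U_i$ and to $1$ outside $U_{i+1}$, with $|\nabla^l\chi|\le Cb_1^{-l}$.

In case (b), $\chi u$ vanishes at all inputs, so $\langle u,\chi u\rangle_{\mathcal H}=0$. The product rule and (C.2) on the tiles of $U_{i+1}\setminus U_i$ give
$$\mathsf e(\Omega\setminus U_{i+1})\le C\,\mathsf e(U_{i+1}\setminus U_i).$$
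Thus $\mathsf e(\Omega\setminus U_{i+1})\le\frac C{C+1}\,\mathsf e(\Omega\setminus U_i)$. Iterate, and apply (C.1) on the outer tiles.

In case (c), $(1-\chi)u$ vanishes at all inputs. The same argument gives $\mathsf e(U_i)\le\frac C{C+1}\,\mathsf e(U_{i+1})$. Iterate, and apply (C.2) on the tile containing $z$. ∎

### C.2 Regularity of the Empirical Denoiser

**Lemma C.2.** *Fix arbitrary signals, and let $z=(x,t)$ be admissible.*

*(a) Given that a view has input $z$, its label has sub-Gaussian norm at most $C\sqrt{\log N}$. Some signal lies within $\sqrt\Lambda\,\sigma_t$ of $x$.*

*(b) On the set $\{|x'-x|\le\sigma_t/\Lambda,\ |t'-t|\le t/\Lambda\}$, which contains $B(z,t/\Lambda)$, we have $\hat p(z)/2\le\hat p\le2\hat p(z)$, $|\eta|\lesssim1$ and $|\nabla_z\eta|\lesssim1/t$.*

*Proof.* Given $z$, the label takes the values $(x-y)/\sigma_t$, where $y$ runs over the lifts of the signals to $\mathbb R^d$. The weights are proportional to $e^{-|x-y|^2/(2\sigma_t^2)}$. Whenever $t\ge N^{-4}$ and $\hat p(z)\ge N^{-4}$,
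$$\mathbb E\big[e^{|\xi|^2/4}\mid z\big]=2^{d/2}\,\frac{(\mu_n*\phi_{2\sigma_t^2})(x)}{\hat p(z)}\le N^C .$$
This gives (a), by Jensen's inequality. With moments taken conditionally on $z$, differentiation gives
$$\nabla_x\log\hat p=-\frac\eta{\sigma_t},\qquad\partial_t\log\hat p=\frac at\big(\mathbb E|\xi|^2-d\big),$$
$$\nabla_x\eta=\frac{I-\mathrm{Cov}(\xi)}{\sigma_t},\qquad\partial_t\eta=\frac at\big(\mathrm{Cov}(\xi,|\xi|^2)-\eta\big).$$
Along a segment from $z$ inside the stated set, $\log\hat p$ changes by $O(\log N/\Lambda)=o(1)$ as long as $\hat p\ge N^{-4}$. By continuity this holds along the whole segment. Since $\sigma_t\ge t$, (b) follows. ∎

### C.3 A Displacement Bound

The last lemma is an occupation estimate of Krylov type; compare Krylov and Röckner (2005).

**Lemma C.3.** *Fix the training set. Let $P=2d+1$ and $0<s\le r\le1$, and put $G(x)=\sup_{v\le s^2}|\hat f[v](x)|$. Let $A\subset\mathbb T^d$ be closed, with $\|G\mathbf 1_A\|_{L^P}\le Mr^{d/P}$ for some $M\ge1$. Let $\mathcal I\subset[0,s^2]$ be an interval between two stopping times of the sampler, during which $Y$ stays in $A$. Then*
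$$\mathbb E\int_{\mathcal I}|\hat f[v](Y_v)|\,\frac{dv}{\sqrt v}\le CM^2\,r\,(s/r)^{1/D}.$$

*Proof.* Put $\vartheta=d/P$. The function $G\mathbf 1_A$ is bounded and upper semicontinuous. So it has a smooth majorant $\tilde G$ with $\|\tilde G\|_{L^P}\le2Mr^\vartheta$. For $\lambda\ge1$, the function $u=\int_0^\infty e^{-\lambda v}\phi_v*\tilde G\,dv$ is nonnegative and solves $\lambda u-\frac12\Delta u=\tilde G$. Hölder's inequality gives
$$\sqrt\lambda\,\|u\|_\infty+\|\nabla u\|_\infty\le C_2\lambda^{(\vartheta-1)/2}Mr^\vartheta ,$$
where we may take $C_2\ge1$.

Fix $\sigma\le s$ and choose $\sqrt\lambda=(2C_2Mr^\vartheta/\sigma)^{1/(1-\vartheta)}$. Then the right side above equals $\sigma/2$, and $\lambda\sigma^2\ge1$. On $\mathcal I_\sigma=\mathcal I\cap[\sigma^2,2\sigma^2]$, the drift has norm at most $\tilde G(Y)/\sigma$. Itô's formula for $u(Y)$ gives
$$\mathbb E\int_{\mathcal I_\sigma}\tilde G(Y_v)\,dv\le(\lambda\sigma^2+1)\|u\|_\infty+\frac12\,\mathbb E\int_{\mathcal I_\sigma}\tilde G(Y_v)\,dv .$$
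So the left side is at most $2\sigma^3\sqrt\lambda$. Since $1/(1-\vartheta)=2-1/D$, the interval $\mathcal I_\sigma$ contributes at most
$$2\sigma^2\sqrt\lambda\le CM^2r(\sigma/r)^{1/D}$$
to the stated integral. Summing over $\sigma^2=2^{-i}s^2$, $i\ge1$, completes the proof. ∎
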